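# Beyond Conditioning: How Many Tokens Can Mahalanobis-Ensemble Decoding Keep?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case support size of Mahalanobis-Ensemble Decoding (ME-Decoding). The method is fast only when its greedy search stops early, and its published guarantees assume a nearly perfectly conditioned similarity matrix. We assume only that distinct token embeddings make an angle of at least $\theta$. At any fixed entropy and penalty, the greedy search and the exact maximizer keep $\Theta(\theta^{-1}\log(1/\theta))$ tokens in the worst case over all pool sizes and dimensions. The worst-case approximation ratio of the greedy search is $\theta^{(\pi+o(1))/\theta}$. Both results rest on an eigenvalue bound with an exact constant. Among $\theta$-separated sets of at most $\theta^{-1}\log^3(1/\theta)$ unit vectors in any dimension, the regular polygon minimizes the smallest eigenvalue of the Gaussian kernel matrix, to leading exponential order.

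## 1 Introduction

Truncation samplers such as Top-$k$ (Fan et al., 2018) and nucleus sampling (Holtzman et al., 2020) read their support off the token probabilities. ME-Decoding (Xue et al., 2026) also uses geometry. It scores a subset by a Mahalanobis energy, divides by a penalty exponential in the subset size, and adds tokens while the score rises.

Selecting $\tau$ of $N$ tokens in dimension $d$ costs $O(N\tau(d+\tau^2))$. Xue et al. observe that $\tau$ is small in practice, but do not bound it. Building on Das and Kempe (2018), they prove an approximation guarantee when the condition number is at most the per-token penalty. That penalty is below $1.9$ at their default setting, so one pair of near-duplicate tokens can violate the hypothesis.

Without it, the size of the support depends on how ill-conditioned a Gaussian kernel matrix can be. Estimates in the tradition of Narcowich and Ward (1991) deteriorate with the dimension. The recent bound of Gassiat and Naulet (2026) is dimension-free and sharp on a line, but it loses more per token than the penalty charges.

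**Table 1:** Bounds implied for $k\le\theta^{-1}\log^3(1/\theta)$ separated unit vectors.

| Source | $\log(1/\lambda_{\min})$ | Dimension-free | Exact constant |
|---|---|---|---|
| Diederichs and Iske (2019); Wenzel and Iske (2024) | $O(d^2/\theta^2)$ | ✗ | ✗ |
| Interpolation on spheres (Kunis, 2009) | $O_d(\theta^{-1}\log(1/\theta))$ | ✗ | ✗ |
| Gassiat and Naulet (2026) | $O(k\log(1/\theta))$ | ✓ | ✗ |
| Standard Chebyshev argument (Lemma A.1) | $O(\theta^{-1}\log^2(1/\theta))$ | ✓ | ✗ |
| **Theorem 3.3** | $(\pi+o(1))\,\theta^{-1}\log(1/\theta)$ | ✓ | ✓ |

This leaves a basic question open:

> *If we know only how far apart the embeddings are, how many tokens can ME-Decoding keep, and how much score can it miss?*

We make three contributions.

- We find the order of the worst-case support, for both the greedy search and the exact maximizer.
- We find the exact leading exponent of the worst-case approximation ratio.
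- We prove the sharp eigenvalue bound behind both, through a numerically stable growth bound for the ranks of entrywise matrix powers.

## 2 Motivation

### 2.1 Background of ME-Decoding

Fix $\lambda>0$ and $H\in(0,1)$, and put $c=1+\lambda H$. An *instance* is a finite pool of tokens with the following data:

- unit embeddings $e_i\in\mathbb R^d$ that are *$\theta$-separated*, meaning $e_i^\top e_j\le\cos\theta$ for $i\ne j$;
- a positive probability vector $p$ with Tsallis entropy $1-\sum_ip_i^2=H$.

The pool size and $d$ are unrestricted. The adaptive bandwidth and the similarity matrix are
$$\epsilon=\tfrac12\Big(1-\Big\|\sum_ip_ie_i\Big\|^2\Big)\in(0,\tfrac12],\qquad K_{ij}=\exp\frac{e_i^\top e_j-1}{\epsilon}.$$
The energy and score of a subset are
$$\mathrm{MEE}(S)=p_S^\top K_S^{-1}p_S,\qquad \mathrm{MES}(S)=\mathrm{MEE}(S)/c^{|S|}.$$

The greedy search starts from a most probable token, labelled $0$. It repeatedly adds the token that gives the largest energy, and stops when no addition raises the score. Write $\mathrm{MES}^g$ for its final score and $\mathrm{MES}^\star$ for the maximum score.

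### 2.2 Connection to Kernel Interpolation

The energy $\mathrm{MEE}(S)$ is the least squared norm of a function in the kernel's Hilbert space that equals $p$ on $S$. Nearby tokens with different probabilities force a steep interpolant. Redundant tokens can therefore raise the score.

Call $S$ *competitive* if $\mathrm{MES}(S)\ge\mathrm{MES}(\{0\})$. The greedy output and every maximizer are competitive. Since $\|p_S\|^2\le|S|p_0^2$,
$$\frac{\mathrm{MES}(S)}{\mathrm{MES}(\{0\})}\le\frac{|S|\,c^{1-|S|}}{\lambda_{\min}(K_S)}.\tag{1}$$
A large competitive set must thus have an exponentially small eigenvalue.

## 3 Method: Counting Tokens by Interpolation

Throughout, $\theta\to0$ with $\lambda$ and $H$ fixed, and
$$m=1/\theta,\qquad \Lambda=\pi m\log m.$$
All proofs are in Appendix A.

### 3.1 Theoretical Properties

**Theorem 3.1 (Support Size of ME-Decoding).**

(i) *The largest size of a competitive set, over all instances, is $(1+o(1))\Lambda/\log c$.*

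(ii) *For small $\theta$, there is an instance in which the greedy output and every maximizer have at least $m\log m/(300\sqrt c)$ tokens.*

Both decoders therefore have worst-case support $\Theta(m\log m)$. At fixed separation and entropy, the greedy cost is linear in $N$ without any conditioning hypothesis. The next theorem measures what the search can lose.

**Theorem 3.2 (Worst-Case Approximation Ratio).** *Every instance satisfies $\mathrm{MES}^g\ge e^{-(1+o(1))\Lambda}\,\mathrm{MES}^\star$. If $\lambda\ge1/50$, then*
$$\inf_{\text{instances}}\frac{\mathrm{MES}^g}{\mathrm{MES}^\star}=\theta^{(\pi+o(1))/\theta}.$$

This covers the default $\lambda=0.9$, and the leading exponent depends on neither the penalty nor the entropy. Its source is the following statement, which involves no probabilities.

**Theorem 3.3 (Extremality of the Regular Polygon).** *Uniformly over all dimensions, all $\epsilon\in(0,\frac12]$, and all $\theta$-separated sets of at most $m\log^3m$ unit vectors,*
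$$\lambda_{\min}(K)\ge e^{-(1+o(1))\Lambda}.$$
*For each fixed $\epsilon$, the regular $2\lfloor\pi m\rfloor$-gon has $\lambda_{\min}(K)=e^{-(1+o(1))\Lambda}$.*

### 3.2 Proof Strategy

On a circle, interpolation becomes possible at the Nyquist degree $\pi m$. We show that degree $(\pi+o(1))m$ suffices in every dimension for the sets of Theorem 3.3, with coefficients of size $e^{o(\Lambda)}$.

A set of far fewer than $m^2$ points looks one-dimensional to polynomials of degree about $m$. For exact ranks, this follows from the growth theorem of Macaulay (1927). Exact ranks give no eigenvalue bound, so we prove a version for numerical ranks (Lemma A.3).

We then build an approximate degree operator adapted to the points, and apply the cosine window of Ingham (1936) to it. The sign argument of Levenshtein (1979), which uses a square multiplied by $t-\cos\theta$, completes the proof.

## 4 Worst-Case Instances

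**Padding.** The bandwidth depends on $p$, so it cannot be prescribed directly. We start from a *core* of tokens with nonnegative weights $p^\circ$. These weights are supported on mutually orthogonal embeddings and satisfy $\|p^\circ\|_2^2=1-H$ and $\|p^\circ\|_1<1$. We then add many orthonormal *fillers*, orthogonal to the core, to absorb the remaining probability.

**The knot.** The core consists of the points
$$\tfrac1{\sqrt2}\big(e^{int},e^{i(n+1)t}\big)\in\mathbb R^4,\qquad t=2\pi j/k,\quad 0\le j<k=2\lfloor\pi nm\rfloor,$$
and a token $0$ orthogonal to them. Token $0$ has weight $\sqrt{1-H-\theta^2}$, one knot point has weight $\theta$, and the rest have weight zero. The greedy search stops at once, although the knot has energy at least $e^{(1-o(1))\Lambda}$.

**The arc.** Let $n=\lfloor(\log m)/50\rfloor$, and let $e(t)\in\mathbb R^{2n+1}$ satisfy
$$e(t)^\top e(t')=\frac1{2n+1}\sum_{|j|\le n}\cos j(t-t').$$
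The core consists of the multiples $t$ of $2\theta/n$ with $|t|\le1/(5\sqrt c)$. The token at $t=0$ has weight $\sqrt{1-H}$ and the rest have weight zero. Both decoders keep the entire arc.

## 5 Conclusion

At fixed entropy, angular separation alone limits the support of ME-Decoding. The limit has order $\theta^{-1}\log(1/\theta)$, so it grows as embeddings become more redundant. The same quantity, with constant $\pi$, is the worst-case logarithmic loss of the greedy search.

## Limitations

The leading constant is exact for competitive sets, the approximation ratio and the smallest eigenvalue. For the greedy output and the maximizer we determine only the order, with constants depending on $c$. Theorems 3.1 and 3.2 are not claimed uniformly as $H\to0$. The instances are adversarial, and all but one of the arc tokens have tiny probability. The results concern support size and score, not text quality.

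## Appendix A: Proofs of Theoretical Results

We take $m$ large and write $C$ for absolute constants. The symbol $\circ$ denotes entrywise products of matrices, and products of vectors are also entrywise. Let $\Gamma=(e_i^\top e_j)$, let $J$ be the all-ones matrix, and put
$$B=J+\Gamma,\qquad f(x)=\frac{x}{1+x}.$$
We use the Schur product theorem freely. In particular, $B^{\circ n}$ increases with $n$ in the semidefinite order. We also use three published facts.

**(F1)** The function $f$ is operator monotone and operator concave on $[0,\infty)$. Hence $\Phi(f(A))\preceq f(\Phi(A))$ for $A\succeq0$ and every unital positive linear map $\Phi$ (Choi, 1974).

**(F2)** A nonzero real polynomial $F$ of degree at most $n$ in Gaussian variables satisfies $\Pr(|F|\le t\,\mathbb E|F|)\le Cn\,t^{1/n}$ (Carbery and Wright, 2001).

**(F3)** A uniform point of $\mathbb{CP}^2$ lies within distance $t$ of a given curve of degree at most $D$ with probability at most $CDt^2$. Here distance is the sine of the angle (Demmel, 1988; Bürgisser et al., 2006).

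### A.1 Preliminary Bounds

**Lemma A.1 (Crude Eigenvalue Bound).** *For any $k$ $\theta$-separated unit vectors, any $\epsilon\le\frac12$ and any integer $M\ge0$,*
$$\lambda_{\min}(K)\ge e^{-4}\lambda_{\min}(B^{\circ M})/M!.\tag{2}$$
*Moreover, $\log(1/\lambda_{\min}(K))\le4+n\log(5n)$ for $n=\lceil2m\log(2k)\rceil$.*

*Proof.* The matrix $K$ is the entrywise product of a correlation matrix and the kernel matrix of bandwidth $\frac12$. The latter equals $e^{-4}\sum_j(2B)^{\circ j}/j!$. This gives (2).

Apply $t\mapsto T_n(t-\cos\theta)$ entrywise to $B$, where $T_n$ is the Chebyshev polynomial. The off-diagonal values lie in $[-1,1]$. The diagonal values are $T_n(2-\cos\theta)\ge\frac12e^{n\theta/2}\ge k$. By Gershgorin's theorem, the resulting matrix dominates $I$. The Chebyshev recurrence bounds the sum of the polynomial's absolute coefficients by $5^n$. Thus $I\preceq5^nB^{\circ n}$, and (2) applies. ∎

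**Lemma A.2 (Reduction to Two Variables).** *Let $R$ be a real $k\times k$ correlation matrix with $k\le m\log^3m$, and let $D=\lceil\sqrt{2k}\rceil$. There are $x,y\in\mathbb C^k$ with $xx^*,yy^*\preceq R$ such that, for $D\le n\le m$,*
$$R^{\circ n}\preceq m^{Cn}\,R^{\circ D}\circ L_{n-D},\qquad L_j=\sum_{i=0}^j(x^iy^{j-i})(x^iy^{j-i})^*.$$

*Proof.* Let $g_1,g_2,g_3$ be independent standard complex Gaussian vectors in $\mathbb C^k$, and put $(x,y,z)=m^{-1}R^{1/2}(g_1,g_2,g_3)$. Call the triple *good* if both of the following hold:

- $\sum_i\|g_i\|^2\le m^2$;
- some form $F(X,Y,Z)$ of degree $D$ vanishes at every $(x_i,y_i,z_i)$, and its zero set has distance at least $1/m$ from $[0:0:1]$.

A nonzero form vanishing at these points always exists, because $\binom{D+2}2>k$. The law of the triple is invariant under $U(3)$. Applying a Haar-random unitary, (F3) and Markov's inequality show that the triple is good with probability $1-o(1)$. Fix $g_1,g_2$ for which it is good with conditional probability at least $\frac12$.

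For a good triple we have $xx^*,yy^*,zz^*\preceq R$. We may take $F$ monic in $Z$. When $|X|=|Y|=1$, its roots in $Z$ have modulus at most $2m$. The remainder of $Z^n$ modulo $F$ is a form of degree $n$ whose degree in $Z$ is less than $D$. By Newton's interpolation formula, its modulus on $|X|=|Y|=|Z|=1$ is at most
$$\sum_{j<D}\binom nj(2m)^{n-j}(1+2m)^j\le(5m)^n.$$
Its coefficients obey the same bound.

Hence $z^n$ is a combination of at most $(n+1)^2$ monomials $\mu$ in $x,y,z$, with coefficients at most $(5m)^n$. Each $\mu$ is a product of $D$ factors from $\{x,y,z\}$ and $n-D$ factors from $\{x,y\}$. So $\mu\mu^*\preceq R^{\circ D}\circ L_{n-D}$, and Cauchy–Schwarz gives
$$|a^*z^n|^2\le m^{Cn}\,a^*(R^{\circ D}\circ L_{n-D})a\qquad(a\in\mathbb C^k).$$

On the other hand, $\mathbb E|a^*z^n|^2=n!\,m^{-2n}a^*R^{\circ n}a$. By (F2), for each $a$ and $n$ some good choice of $g_3$ attains at least $(Cn)^{-2n}$ times this mean. Combining the two bounds proves the lemma. ∎

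**Lemma A.3 (Linear Growth of Numerical Rank).** *Consider $k\le m\log^3m$ unit vectors and a real diagonal matrix $W$. Put*
$$G_n=WB^{\circ n}W,\qquad r(n,u)=\operatorname{tr}f(e^uG_n).$$
*Uniformly over these data, real $u$, and integers $m^{3/4}\le n_1\le n_2\le4m$,*
$$r(n_2,u)\le(1+o(1))\,\frac{n_2}{n_1}\,r(n_1,u+3m).$$

*Proof.* Apply Lemma A.2 to $R=(B/2)^{\circ b}$ with $b=\lceil\log^2m\rceil$. Put $Y_j=W(R^{\circ D}\circ L_j)W$. We first show that, for $t>0$,
$$\operatorname{tr}f(tY_j)/(j+1)\ \text{ is nonincreasing in }j.\tag{3}$$

Write $WR^{\circ D}W=UU^*$. Let $U_j$ be the block row with blocks $\operatorname{diag}(x^iy^{j-i})U$ for $0\le i\le j$, so that $Y_j=U_jU_j^*$. Let $s_{i,j}$ be the trace of the $i$th diagonal block of $f(tU_j^*U_j)$. Then $\sum_is_{i,j}=\operatorname{tr}f(tY_j)$.

The first $j+1$ blocks of $U_{j+1}$ form $\operatorname{diag}(y)U_j$, and the last $j+1$ form $\operatorname{diag}(x)U_j$. Both diagonal matrices are contractions. So the two corresponding compressions of $U_{j+1}^*U_{j+1}$ are dominated by $U_j^*U_j$. By (F1), $s_{i,j+1}\le s_{i,j}$ for $i\le j$, and $s_{i,j+1}\le s_{i-1,j}$ for $i\ge1$. Therefore
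$$(j+1)s_{i,j+1}\le(j+1-i)s_{i,j}+i\,s_{i-1,j}.$$
Summing over $i$ gives (3).

Now put $j_1=\lfloor n_1/b\rfloor$ and $j_2=\lceil n_2/b\rceil$. Lemma A.2 and $L_j\preceq(j+1)R^{\circ j}$ give
$$G_{n_2}\preceq2^{bj_2}m^{Cj_2}Y_{j_2-D},\qquad Y_{j_1-D}\preceq(j_1+1)G_{n_1}.$$
The product of the scalar factors is at most $e^{(4\log2+o(1))m}\le e^{3m}$. Since $D=o(j_1)$, we also have $(j_2-D+1)/(j_1-D+1)=(1+o(1))n_2/n_1$. The lemma follows from (3). ∎

### A.2 Proof of Theorem 3.3

Fix $\eta\in(0,1]$. Choose $\rho\ge4$ so large that
$$x^2\le1+\tfrac\eta8\rho^{x-1}\qquad(x\ge0).\tag{4}$$
Set
$$n=\lceil(1+\eta)\pi m/2\rceil,\quad h=\lceil10\log m\rceil,\quad n'=n+h\le4m,\quad w=5m\log\rho.$$

Let $v\in\mathbb R^k$ have $\|v\|_1=1$, and discard the points where $v_i=0$. Put $W=\operatorname{diag}(\sqrt{|v_i|})$ and $\sigma_i=\operatorname{sign}v_i$. Define $G_j$ and $r$ as in Lemma A.3. We will bound $v^\top B^{\circ(2n'+1)}v$ from below.

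**Step 1: an approximate degree operator.** For a parameter $u\ge0$ chosen in Step 2, let
$$\Pi_j=f(e^uG_j),\qquad Q=(1-\rho^{-1})\sum_{j\ge0}\rho^{-j}\Pi_j.$$
The $\Pi_j$ increase with $j$ and are bounded by $I$, so
$$\rho^{-j}\Pi_j\preceq Q\preceq\Pi_j+\rho^{-j-1}I.\tag{5}$$

Since $G_j\succ0$ for large $j$, we can write $Q=\sum_a\rho^{-t_a}\xi_a\xi_a^\top$ with orthonormal $\xi_a$ and $t_a\ge0$. Some $t_a$ is at most $\frac12$, because $G_0$ has eigenvalue $1$. Let $\nu(t)=\#\{a:t_a\le t\}$. Then
$$r(j,u)\le\nu(j+h)+o(1),\qquad \nu(n')\le(1+o(1))\,r(n',u+w).\tag{6}$$
For the first bound, (5) gives $\operatorname{tr}\Pi_j\le\sum_a\min(1,\rho^{j-t_a})$. For the second, (5) shows that $e^uG_{n'}$ has at least $\nu(n')$ eigenvalues above $\rho^{-n'}/2$, and $e^w\rho^{-n'}\to\infty$.

The map $A\mapsto A\circ\Gamma$ is unital and positive, and $G_j\circ\Gamma\preceq G_{j+1}$. By (F1), $\Pi_j\circ\Gamma\preceq\Pi_{j+1}$, and hence $Q\circ\Gamma\preceq\rho Q$. The numbers $P_{ab}=(\xi_a\xi_b)^\top\Gamma(\xi_a\xi_b)$ form a symmetric stochastic matrix. Testing the last inequality on $\xi_a$ gives
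$$\sum_bP_{ab}\,\rho^{t_a-t_b-1}\le1.\tag{7}$$
In particular, the pairs with $|t_a-t_b|>h$ have total $P$-weight at most $2k\rho^{1-h}\le m^{-10}$.

**Step 2: a slowly varying window.** We find $u=O_\eta(m\log\log m)$ and a function $\varphi:[0,\infty)\to[0,1]$, vanishing beyond $n$, such that
$$E_0:=\sum_a\varphi(t_a)^2\ge\frac12,\qquad E_1:=\sum_{a,b}P_{ab}\big(\varphi(t_a)-\varphi(t_b)\big)^2\le\frac{\theta^2E_0}{1+\eta}.\tag{8}$$

*Case 1: $r(n',2w)<m/\log^2m$.* Take $u=w$. By (6), $\nu(n')=o(n/h)$. So some interval $(s,s+h]\subset(1,n]$ contains no $t_a$. Let $\varphi$ be the indicator of $[0,s]$. Then $E_0\ge1$ and $E_1\le m^{-10}$.

*Case 2: $r(n',2w)\ge m/\log^2m$.* The function $r(n',\cdot)$ is increasing and at most $m\log^3m$. Hence some $i$ with $1\le i=O_\eta(\log\log m)$ satisfies
$$r(n',(2i+2)w)\le(1+\eta/4)\,r(n',2iw).$$
Take $u=(2i+1)w$. For $m^{4/5}\le t\le n$, combine (6) with Lemma A.3 at degrees $\lfloor t\rfloor-h$ and $n'$. Since $w\ge3m$ and $\nu(t)\ge1$, this gives
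$$\nu(t)\ge(1-o(1))\frac tn\,r(n',u-w)\ge\frac{1-o(1)}{1+\eta/4}\cdot\frac tn\,\nu(n').$$

Let $\omega=\pi/(2n)\le\theta/(1+\eta)$, and let $\varphi(t)=\cos\omega t$ on $[0,n]$. Then $E_0\ge\frac12$ and
$$E_0=\int_0^n\omega\sin(2\omega t)\,\nu(t)\,dt\ge\frac{\frac12-o(1)}{1+\eta/4}\,\nu(n').$$
Put $\psi_a=1-\varphi(t_a)^2+\omega h$ if $t_a\le n'$, and $\psi_a=0$ otherwise. It follows that
$$\sum_a\psi_a=(1+\omega h)\nu(n')-E_0\le(1+\eta/2+o(1))E_0.$$

We have $\varphi'^2\le\omega^2(1-\varphi^2)$ almost everywhere, and $\varphi^2$ is $\omega$-Lipschitz. So whenever $|t_a-t_b|\le h$,
$$\big(\varphi(t_a)-\varphi(t_b)\big)^2\le\omega^2(t_a-t_b)^2\min(\psi_a,\psi_b).$$
By (4), $(t_a-t_b)^2\le1+\frac\eta8(\rho^{t_a-t_b-1}+\rho^{t_b-t_a-1})$. Summing with (7) yields
$$E_1\le\omega^2(1+\eta/4)\sum_a\psi_a+m^{-10}.$$
Since $(1+\eta/4)(1+\eta/2)<1+\eta$, this proves (8).

**Step 3: using the separation.** Let $A=\sum_a\varphi(t_a)\xi_a\xi_a^\top$. By (8),
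$$\sum_{i,j}A_{ij}^2(\Gamma_{ij}-\cos\theta)=(1-\cos\theta)E_0-\tfrac12E_1\ge\theta^3.$$
Every off-diagonal term is nonpositive. Multiplying the $(i,j)$ term by $\sigma_i\sigma_j$ therefore cannot decrease the sum. As $A\circ A\succeq0$, we obtain
$$\sigma^\top(A\circ A\circ\Gamma)\sigma\ge\theta^3.\tag{9}$$

**Step 4: returning to the kernel.** Put $X=\rho^ne^uG_{n'}$. By (5), $A\preceq\rho^nQ\preceq X+\rho^{-h}I$. Since $0\preceq A\preceq I$, operator monotonicity gives
$$A\preceq2f(A)\preceq2f(X)+2\rho^{-h}I.$$
Using $f(X)\preceq I$, $f(X)\preceq X$ and $\Gamma\preceq B$, we get
$$A\circ A\circ\Gamma\preceq4\,X\circ X\circ B+12\rho^{-h}I.$$
Together with (9), this shows
$$v^\top B^{\circ(2n'+1)}v\ge\tfrac18\theta^3\rho^{-2n}e^{-2u}=e^{-O_\eta(m\log\log m)}.$$

Because $\|v\|_2\le1$, the same lower bound holds for $\lambda_{\min}(B^{\circ(2n'+1)})$. Inequality (2) with $M=2n'+1$ now gives $\log(1/\lambda_{\min}(K))\le(1+\eta+o(1))\Lambda$. Since $\eta$ was arbitrary, the lower bound follows.

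**Sharpness.** Put $s=1/\epsilon$. Suppose that $e(t)^\top e(t')=\mathbb E\,e^{i\zeta(t-t')}$ for a symmetric integer random variable with $|\zeta|\le\ell$. The kernel is then $\mathbb E\,e^{iZ(t-t')}$, where $Z$ is the sum of a Poisson$(s)$ number of independent copies of $\zeta$. Take the points $t=2\pi j/k$ with $k$ even, and let $\sigma_j=(-1)^j$. Then
$$\sigma^\top K\sigma=k^2\Pr(Z\equiv k/2\bmod k)\le k^2s^M/M!,\qquad M=\lceil k/(2\ell)\rceil,\tag{10}$$
because the event requires at least $M$ jumps. For the polygon, $\ell=1$ and $M=\lfloor\pi m\rfloor$, so (10) gives the matching upper bound. ∎

### A.3 Proofs of Theorems 3.1(i) and 3.2

**Bounds for all instances.** Let $S$ be competitive, with $k=|S|$. If $k>m\log^3m$, then (1) and Lemma A.1 give $(k-1)\log c\le Cm\log^2k$. This is false for large $m$. So Theorem 3.3 applies to $S$, and (1) yields
$$0\le\log\frac{\mathrm{MES}(S)}{\mathrm{MES}(\{0\})}\le(1+o(1))\Lambda-(k-1)\log c.$$
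This bounds $k$. Applied to a maximizer, it also bounds $\mathrm{MES}^\star/\mathrm{MES}^g$, since $\mathrm{MES}^g\ge\mathrm{MES}(\{0\})$.

**Lemma A.4 (Padding).** *Fix a $\theta$-separated core with weights $p^\circ$ as in Section 4. As the number of fillers tends to infinity, there are instances with $\|p-p^\circ\|_2\to0$, $\epsilon\to H/2$, and*
$$\max_S\big|\mathrm{MEE}(S)-(p_S^\circ)^\top K_S^{-1}p_S^\circ\big|\to0.$$

*Proof.* Suppose that $L$ tokens, fillers included, have weight zero. Give each of them probability $(1-\beta\|p^\circ\|_1)/L$, and give the others probability $\beta p_i^\circ$. By the intermediate value theorem, the entropy equals $H$ for some $\beta$ tending to $1$. The first two limits follow.

With $q=e^{-1/\epsilon}$, we have
$$K=qJ+\big[(K_{\rm core}-qJ)\oplus(1-q)I\big].\tag{11}$$
The matrix $K_{\rm core}-qJ=q\sum_{j\ge1}\Gamma^{\circ j}/(\epsilon^jj!)$ is positive definite, because $\Gamma^{\circ2j}+\Gamma^{\circ(2j+1)}\to2I$. So $\lambda_{\min}(K)$ stays bounded away from zero, which gives the last limit. ∎

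From now on we take enough fillers that these errors are negligible and $s=1/\epsilon\in[2,3/H]$.

**The knot.** Let $n\to\infty$ with $n=O(\log m)$. For two knot points at parameter distance $t\le\pi$,
$$1-e_i^\top e_j=\sin^2(nt/2)+\sin^2((n+1)t/2).$$
If $2\pi/k\le t\le\pi/(n+1)$, this is at least $2\sin^2(\theta/2)$. For larger $t$, it is at least $\frac12\sin^2(t/2)\ge\frac12(n+1)^{-2}$. So the knot is $\theta$-separated.

Apply (10) with $\zeta$ uniform on $\{\pm n,\pm(n+1)\}$, so that $M=(\pi+o(1))m$. On the knot $S$, Cauchy–Schwarz gives
$$(p_S^\circ)^\top K_S^{-1}p_S^\circ\ge\frac{\theta^2}{\sigma^\top K_S\sigma}\ge e^{(1-o(1))\Lambda}.$$
Hence
$$\log\frac{\mathrm{MES}(S)}{\mathrm{MES}(\{0\})}\ge(1-o(1))\Lambda-k\log c.\tag{12}$$
For $0<\alpha<1/\log c$, take $n=\lfloor\frac\alpha2\log m\rfloor$. Then $k=(\alpha+o(1))\Lambda$ and the knot is competitive. This proves Theorem 3.1(i).

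For Theorem 3.2, take $n=\lceil\log\log m\rceil$, so that $k=o(\Lambda)$. Every token $j\ne0$ is orthogonal to token $0$ and satisfies $p_j/p_0\le2q$. Therefore
$$\frac{\mathrm{MEE}(\{0,j\})}{\mathrm{MEE}(\{0\})}=1+\frac{(p_j/p_0-q)^2}{1-q^2}\le1+\frac1{e^{2/\epsilon}-1}.$$
As $\epsilon\to H/2$, the last fraction tends to $1/(e^{4/H}-1)\le H/(e^4-1)<\lambda H$. The greedy search thus returns $\{0\}$, and (12) completes the proof. ∎

### A.4 Proof of Theorem 3.1(ii)

Consider the arc. Its inner product, as a function of parameter distance, decreases on $[0,\pi/n]$ and is at most $\frac12$ on $[\pi/n,\pi]$. At $2\theta/n$ it equals $1-(\frac23+o(1))\theta^2$. So the arc is $\theta$-separated. It has $(1+o(1))\,m\log m/(250\sqrt c)$ tokens.

On the arc, the kernel equals $q+\sum_la_le^{il(t-t')}$. Here $a_l$ is the probability that a Poisson$(s)$ number of uniform jumps on $\{-n,\dots,n\}$ includes at least one jump and has sum $Z=l$. Convolutions of symmetric unimodal laws on $\mathbb Z$ are symmetric and unimodal. Hence $a_l=a_{-l}>0$ is nonincreasing in $|l|$. Put $T=\lceil m^{1/40}\rceil$.

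**Lemma A.5 (Decay of the Spectrum).** *For $l\ge T$ and $j\ge0$, we have $a_{l+j}\le2e^{-j}a_l$.*

*Proof.* Tilt the law of $Z$ by $e^{\beta Z}$. The numbers of jumps of each size $b$ become independent Poisson variables with means $\mu_b=se^{\beta b}/(2n+1)$. At $\beta=1$, the mean of $Z$ is at most $sne^n<T$. So we can choose $\beta>1$ that makes the mean equal to $l$.

Put $\mu=\mu_n$. Uniformly in $l$, we have $n=\mu^{o(1)}$ and $\mu_{n-1}=\mu^{1-o(1)}$, and the variance of $Z$ is $V=\mu^{1+o(1)}$. For $|t|\le\mu^{-2/5}$, the characteristic function of $Z-l$ is
$$\exp\big(-Vt^2/2+O(n^4\mu|t|^3)\big)=(1+o(1))e^{-Vt^2/2}.$$
For $\mu^{-2/5}\le|t|\le\pi$, the jumps of sizes $n$ and $n-1$ bound its modulus by
$$\exp(-\mu_{n-1}\sin^2(t/2))\le\exp(-\mu^{1/6}).$$

By Fourier inversion, the tilted probability of $l$ is $(1+o(1))(2\pi V)^{-1/2}$, and every tilted point probability is at most $(1+o(1))(2\pi V)^{-1/2}$. Hence $e^{\beta j}a_{l+j}\le2a_l$. ∎

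For $u(t)=\sum_lu_le^{ilt}$, write $\|u\|^2=\sum_l|u_l|^2/a_l$.

**Lemma A.6 (Dividing Out a Zero).** *Suppose that $\alpha$ is a constant, $\|u\|<\infty$, and $\alpha+u$ vanishes at a real point $y$. Let*
$$g(t)=\frac{\alpha+u(t)}{1-e^{i(t-y)}}.$$
*Then $\|g\|\le(T+4)\|u\|$. If $g$ has at least $\sqrt m$ zeros in $[-1,1]$, then $\|g\|\le4\|u\|$.*

*Proof.* Comparing Fourier coefficients gives
$$|g_l|\le\sum_{j\ge1}|u_{l+j}|\quad(l\ge0),\qquad |g_l|\le\sum_{j\ge0}|u_{l-j}|\quad(l<0).$$
For $l\ge0$, monotonicity and Lemma A.5 give $a_{l+j}/a_l\le\min(1,2e^{T-j})$. Minkowski's inequality yields the first claim. In the same way, the part of $g$ with $|l|\ge T$ has norm at most $\sum_{j\ge0}\sqrt2e^{-j/2}\|u\|\le3.6\|u\|$.

For complex $|z|\le10$, Cauchy–Schwarz gives
$$|g(z)|\le\|g\|\exp(se^{20n})\le\|g\|\exp(sm^{2/5}).$$
Divide out $\lceil\sqrt m\rceil$ zeros and apply the maximum principle. Since $(\pi+1)/9<\frac12$,
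$$\max_{[-\pi,\pi]}|g|\le2^{-\sqrt m}\exp(sm^{2/5})\|g\|.$$
This bounds every $|g_l|$. Also, for $|l|<T$,
$$a_l\ge a_T\ge e^{-s}\big(s/(2n+1)\big)^T/T!\ge e^{-T^2}.$$
The frequencies $|l|<T$ therefore contribute $o(\|g\|^2)$ to $\|g\|^2$, and the second claim follows. ∎

**Completion of the proof.** For $S\ni0$, let $F(S)=(K_S^{-1})_{00}\ge1$. This is the least squared kernel norm of a function equal to $1$ at token $0$ and to $0$ on the rest of $S$. By (11), it is the minimum of
$$|\alpha|^2/q+\|u\|^2+\|\gamma\|_2^2/(1-q)$$
over such functions, written as $\alpha+u(t)$ on the arc and $\alpha+\gamma_b$ on the fillers $b$.

Suppose that $S$ misses an arc token, and let $y$ be a missing one closest to $0$. Take a minimizer $(\alpha,u,\gamma)$ for $S\cup\{y\}$, and form $g$ as in Lemma A.6. The function equal to $(1-e^{-iy})g$ on the arc and to zero on the fillers is admissible for $S$. Thus
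$$F(S)\le y^2\|g\|^2,\qquad \|u\|^2\le F(S\cup\{y\}).$$

There are two cases.

- If $|y|\le m^{-1/2}$, then $|y|\,\|g\|\le m^{-1/2}(T+4)\|u\|=o(\|u\|)$.
- Otherwise, $g$ vanishes at every nonzero arc token in $(-m^{-1/2},m^{-1/2})$. There are more than $\sqrt m$ of these, so $|y|\,\|g\|\le4\|u\|/(5\sqrt c)$.

In both cases,
$$F(S\cup\{y\})\ge\tfrac{25}{16}\,c\,F(S).$$

By Lemma A.4, $\mathrm{MEE}(S)$ is uniformly as close as we wish to $(1-H)F(S)$ when $0\in S$, and to zero otherwise. So adding $y$ strictly raises the score, and the greedy search cannot stop before it holds the whole arc. Every maximizer contains token $0$, and hence also contains the whole arc. ∎
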